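\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}

\title{Worst-case stability of nested scaled spectral preconditioners\\ for linear systems with a fixed positive definite matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a sequence of symmetric positive-definite systems is solved by the conjugate gradient method, the scaled spectral preconditioner is used in \emph{nested} form: each solve contributes a factor, built from Ritz pairs, that is meant to lower large eigenvalues to a cluster point. We ask how far nesting can push the smallest eigenvalue towards zero. We assume exact arithmetic, a fixed matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, cluster points at or above some $\theta\ge\lambda_n$, and Ritz values at or above their cluster point. We take the worst case over the right-hand sides, the iteration counts and the number of systems. If the Ritz pairs are not tested for convergence, we find this worst case exactly; a condition number $\kappa$ can grow to about $e^{\kappa}/\kappa$. If they must have relative residual at most $\eps\le1$, the worst-case loss equals an explicit infinite product, up to a factor $\exp(3\lambda_n/\theta+2n\eps^3)$. For fixed $\eps$, this product grows faster than any power of $\lambda_1/\theta$. When $n\eps^3\le1$, it identifies a cluster point that minimizes the worst final condition number up to an absolute constant. We also show that lowering the cluster point gradually reduces the loss to a power law.
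\end{abstract}

\noindent\textbf{Key words.} Sequence of linear systems, conjugate gradient method, spectral preconditioner, Ritz pairs, stability, log-determinant divergence.

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F10, 65F15

\section{Introduction}

Gauss--Newton methods for variational data assimilation, like many other outer iterations, lead to a sequence of symmetric positive-definite (SPD) systems
\begin{equation}\label{eq:sequence}
A^{(j)}x^{(j)}=b^{(j)},\qquad j=1,2,\ldots,
\end{equation}
each of which receives a limited number of conjugate gradient (CG) iterations. A CG run also delivers approximate eigenpairs, the Ritz pairs. The spectral limited-memory preconditioner (LMP) uses them to move the largest eigenvalues to a cluster point before the next system is solved~\cite{Fisher,GST,TGWS}.

Diouane, G\"urol, Mouhtal and Orban~\cite{DGMO} showed that the position $\theta$ of the cluster has a strong effect on the early iterations, and proposed three ways to choose it. Their theory treats one preconditioner, built from exact eigenpairs, with $A^{(j)}=A$. The procedure that they describe for~\eqref{eq:sequence} goes further~\cite[Section~5]{DGMO}. After each solve, the Ritz pairs of the \emph{already preconditioned} matrix that pass a convergence test define a new factor, and the factors are multiplied together.

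The effect of inexact information on a single factor has been studied in several ways. Giraud and Gratton~\cite{GG} give a first-order analysis of the preconditioned spectrum. Gratton, Sartenaer and Tshimanga~\cite{GST} bound the distance between the spectral formula and the Ritz-LMP, a variant with correction terms whose preconditioned eigenvalues obey an interlacing theorem. Frangella, Tropp and Udell~\cite{FTU} bound the condition number when the pairs come from a Nystr\"om approximation. More recently, Elzayyadi and Tabeart~\cite{ET} showed that a small cluster point amplifies rounding errors and errors in the eigenpairs, and Diouane et al.~\cite{DGMO2} analyzed a small perturbation of the matrix. These results do not say how the errors of the spectral formula accumulate when each factor is computed from the output of the previous ones. To our knowledge, that question has not been considered.

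We answer it for a fixed matrix, in exact arithmetic and in the worst case over the right-hand sides. The losses suffered by the smallest eigenvalue multiply from one factor to the next. Their product is nevertheless bounded, however long the sequence, because each loss uses up part of the excess of the large eigenvalues. We compute the worst total loss exactly when there is no convergence test, and up to an explicit factor under a relative residual test. The estimates are not perturbative. They lead to two rules for the cluster point that protect the lower end of the spectrum throughout the sequence.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:background} defines the nested preconditioner. Section~\ref{sec:main} contains the results: Theorems~\ref{thm:notest} and~\ref{thm:test} describe the worst case, while Corollary~\ref{cor:theta} and Theorem~\ref{thm:damped} concern the choice of the cluster point. Section~\ref{sec:examples} evaluates the bounds on two examples, and Section~\ref{sec:conclusion} concludes.

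\section{Notation}\label{sec:notation}
Throughout, $A\in\R^{n\times n}$ is SPD with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Eigenvalues of other matrices are also listed in decreasing order, and $\lambda_{\min}$, $\lambda_{\max}$ denote the extreme ones. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $t_+=\max(t,0)$, and
\[
\omega(t)=t-1-\log t,\qquad t>0.
\]
The function $\omega$ decreases strictly from $+\infty$ to $0$ on $(0,1]$ and increases on $[1,\infty)$. It satisfies $\omega(1+h)\le h^2/2$ for $h\ge0$.

\section{Background}\label{sec:background}

\subsection{Ritz pairs from CG}
Let CG be applied to a system with SPD matrix $B$ and initial residual $r_0$. After $\ell$ iterations, the error is $p(B)$ times the initial error, where $p$ minimizes the energy norm among polynomials of degree at most $\ell$ with $p(0)=1$. The \emph{Ritz pairs} $(\zeta_i,v_i)$ are the eigenpairs of the compression of $B$ to
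\[
\mathcal K_\ell(B,r_0)=\Span\{r_0,Br_0,\ldots,B^{\ell-1}r_0\}.
\]
The $v_i$ are orthonormal, $v_i^\top Bv_i=\zeta_i$, and $v_i^\top Bv_l=0$ for $i\ne l$. The Ritz values and the residual norms $\rho_i=\|Bv_i-\zeta_iv_i\|_2$ can be computed from the CG coefficients~\cite{Saad}.

\subsection{The scaled spectral preconditioner}
A set of Ritz pairs and a cluster point $\tau>0$ define the factor
\begin{equation}\label{eq:factor}
U=I_n+\sum_i\Big(\sqrt{\tau/\zeta_i}-1\Big)v_iv_i^\top .
\end{equation}
If the pairs are exact eigenpairs, passing from $B$ to $UBU$ replaces each $\zeta_i$ by $\tau$ and changes no other eigenvalue~\cite{DGMO}.

\subsection{Nesting over a sequence of linear systems}
Let $A^{(j)}=A$ for all $j$. At \emph{level} $j$, CG is started from zero on
\begin{equation}\label{eq:nested}
B_j\hat x=U_{j-1}\cdots U_1b^{(j)},\qquad\text{where}\quad B_1=A,\quad B_{j+1}=U_jB_jU_j .
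\end{equation}
The energy norm of the error in~\eqref{eq:nested} equals that in the original system. Since the factors are invertible, every initial residual arises from some $b^{(j)}$.

\begin{definition}\label{def:nested}
Let $\theta\ge\lambda_n$ and $\eps\in(0,\infty]$. We call $(B_j)$ a \emph{nested sequence} if each $U_j$ is given by~\eqref{eq:factor} with a cluster point $\tau=\theta_j\ge\theta$ and a possibly empty set of Ritz pairs from the CG run at level $j$, all of which are \emph{admissible}:
\begin{equation}\label{eq:test}
\zeta_i\ge\theta_j\qquad\text{and}\qquad\rho_i\le\eps\zeta_i .
\end{equation}
The right-hand sides and the iteration counts are arbitrary. A matrix is \emph{attainable} if it belongs to a nested sequence. The \emph{worst-case loss} is
\[
L(\theta,\eps)=\sup\big\{\lambda_n/\lambda_{\min}(B):\ B\text{ attainable}\big\}.
\]
\end{definition}

The value $\eps=\infty$ means that there is no convergence test. If only exact eigenpairs were used, the smallest eigenvalue would never move and the loss would be $1$.

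\section{Stability of the nested preconditioner}\label{sec:main}

We address two questions. The first is
\begin{quote}
\emph{How large is $L(\theta,\eps)$ for a given spectrum?}
\end{quote}
The loss turns out to be very large for some spectra, which raises the second:
\begin{quote}
\emph{For a given tolerance $\eps$, which cluster points keep the loss small?}
\end{quote}
Dividing $A$ and all cluster points by $\theta$ changes neither the factors nor admissibility. \textbf{In all proofs we therefore take $\theta=1$}, so that $\lambda_n\le1$.

\subsection{The effect of one Ritz pair}

An exact pair moves one eigenvalue across the interval $(\tau,\zeta)$. An inexact pair may move all the eigenvalues. The next lemma compares the set that they sweep with a translate of that interval. Its last step is a classical argument from the Markov moment problem~\cite{KN}.

\begin{lemma}\label{lem:single}
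Let $B$ be SPD, $\|v\|_2=1$, $\zeta=v^\top Bv$, $\rho=\|Bv-\zeta v\|_2$ and $0<\tau\le\zeta$. Let $B'=UBU$ with $U=I_n+(\sqrt{\tau/\zeta}-1)vv^\top$. Then the eigenvalues $\mu_i$ of $B$ and $\mu_i'$ of $B'$ satisfy $\mu_1\ge\mu_1'\ge\mu_2\ge\dots\ge\mu_n\ge\mu_n'>0$, and
\begin{equation}\label{eq:trdet}
\tr B'=\tr B-(\zeta-\tau),\qquad \det B'=(\tau/\zeta)\det B .
\end{equation}
Moreover, for every convex function $H$ on $(0,\infty)$,
\begin{equation}\label{eq:convex}
\sum_{i=1}^n\int_{\mu_i'}^{\mu_i}H(t)\,dt\ \ge\ \int_\tau^\zeta H\big(t+\rho^2/\zeta\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The case $\tau=\zeta$ is trivial, so let $\tau<\zeta$. The SPD matrix $B'$ is similar to
\begin{equation}\label{eq:rankone}
B^{1/2}U^2B^{1/2}=B-(1-\tau/\zeta)\,B^{1/2}vv^\top B^{1/2},
\end{equation}
which gives the interlacing. In an orthonormal basis whose first vector is $v$,
\[
B=\begin{bmatrix}\zeta&r^\top\\ r&C\end{bmatrix},\qquad
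B'=\begin{bmatrix}\tau&\sqrt{\tau/\zeta}\,r^\top\\ \sqrt{\tau/\zeta}\,r&C\end{bmatrix},\qquad\|r\|_2=\rho .
\]
This gives~\eqref{eq:trdet} and, with $\gamma=\rho^2/\zeta$,
\[
\tr B^2-\tr B'^2=\zeta^2-\tau^2+2\rho^2(1-\tau/\zeta)=(\zeta+\gamma)^2-(\tau+\gamma)^2 .
\]
Hence the disjoint union $E=\bigcup_i(\mu_i',\mu_i)$ and the interval $E_0=(\tau+\gamma,\zeta+\gamma)$ have the same length and the same first moment. Let $f$ be the affine function that agrees with $H$ at the endpoints of $E_0$. Then $\int_Ef=\int_{E_0}f$. By convexity, $H-f\le0$ on $E_0$ and $H-f\ge0$ elsewhere, so $\int_E(H-f)\ge\int_{E_0}(H-f)$. Adding the two relations gives~\eqref{eq:convex}.
\end{proof}

We now sum this inequality over all pairs and all levels.

\begin{lemma}\label{lem:master}
Let $\mu_1,\ldots,\mu_n$ be the eigenvalues of a member of a nested sequence. Then $\mu_i\le\lambda_i$ for all $i$, and no eigenvalue increases from one level to the next. Suppose that $H\ge0$ is convex on $(0,\infty)$ and that every retained pair satisfies
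\begin{equation}\label{eq:cond}
\int_\tau^\zeta H\big(t+\rho^2/\zeta\big)\,dt\ \ge\ \log(\zeta/\tau),
\end{equation}
where $\tau$ is the cluster point of its level. Then
\begin{equation}\label{eq:lyap}
\sum_{i=1}^n\int_{\mu_i}^{\lambda_i}\Big(H(t)-\frac1t\Big)dt\ge0,
\end{equation}
and consequently
\begin{equation}\label{eq:master}
\log\frac{\lambda_n}{\mu_n}\le\int_0^{\lambda_n}H(t)\,dt+\sum_{i=1}^{n-1}\int_0^{\lambda_i}\Big(H(t)-\frac1t\Big)_+dt .
\end{equation}
\end{lemma}

\begin{proof}
The factor~\eqref{eq:factor} is the product of the commuting one-pair factors $W_i=I_n+(\sqrt{\tau/\zeta_i}-1)v_iv_i^\top$. For $l\ne i$, both $v_l$ and $Bv_l$ are orthogonal to $v_i$, so $W_iBW_iv_l=Bv_l$. Applying one pair thus preserves the Rayleigh quotients, the residuals and the orthogonality relations of the others. Every level is therefore a succession of updates of the kind treated in Lemma~\ref{lem:single}, and no such update increases an eigenvalue.

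For one update, \eqref{eq:trdet} gives $\sum_i\int_{\mu_i'}^{\mu_i}dt/t=\log(\zeta/\tau)$. With~\eqref{eq:convex} and~\eqref{eq:cond}, this yields $\sum_i\int_{\mu_i'}^{\mu_i}(H(t)-1/t)\,dt\ge0$. Summing over the updates proves~\eqref{eq:lyap}. The $n$-th term of~\eqref{eq:lyap} is at most $\int_0^{\lambda_n}H-\log(\lambda_n/\mu_n)$, and each other term is at most the corresponding term of~\eqref{eq:master}.
\end{proof}

Our examples are built from the following operation, which we call a \emph{plane step}.

\begin{lemma}\label{lem:plane}
Let $x<y$ be eigenvalues of an SPD matrix $B$, and let $x<\zeta<y$ and $0<\tau\le\zeta$. There is an initial residual for which one CG iteration produces a Ritz pair with value $\zeta$ and $\rho^2=(y-\zeta)(\zeta-x)$, and for which the update with cluster point $\tau$ changes only the eigenvalues $x$ and $y$. They become $x'\le x$ and $y'\le y$, where
\begin{equation}\label{eq:plane}
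x'+y'=x+y-\zeta+\tau,\qquad x'y'=xy\,\tau/\zeta .
\end{equation}
In particular, $y'\ge y-\zeta+\tau$.
\end{lemma}

\begin{proof}
Let $u_x,u_y$ be unit eigenvectors for $x,y$, and take
\[
r_0=v=\sqrt{\frac{y-\zeta}{y-x}}\;u_x+\sqrt{\frac{\zeta-x}{y-x}}\;u_y .
\]
After one iteration the only Ritz vector is $v$, and direct computation gives its Rayleigh quotient and residual. The plane $\Span\{u_x,u_y\}$ is invariant under $B$ and $U$, and $U$ is the identity on its orthogonal complement. It remains to apply Lemma~\ref{lem:single} in that plane.
\end{proof}

If $r_0$ is an eigenvector, one CG iteration returns the exact eigenpair. Any eigenvalue above $\theta$ can thus be moved to $\theta$ without affecting the others. We call this an \emph{exact step}.

\subsection{A computable bound}

Before turning to the worst case, we give a bound that can be monitored during the computation without any product with $A$.

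\begin{proposition}\label{prop:post}
In a nested sequence, let $\Gamma_j=\sum_i\rho_i^2/\zeta_i$, where the sum runs over the pairs retained at level $j$. Then, for every $J$,
\begin{equation}\label{eq:post}
\frac{\lambda_n}{\lambda_{\min}(B_{J+1})}\le e^{\lambda_n/\theta}\prod_{j=1}^J\Big(1+\frac{\Gamma_j}{\theta_j}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $x=\lambda_{\min}(B_j)$, $x'=\lambda_{\min}(B_{j+1})$ and $\tau=\theta_j$, so that $x'\le x\le1\le\tau$. It suffices to prove $x/x'\le(1+\Gamma_j/\tau)e^{x-x'}$ and to multiply over $j$. We may assume $x'<x$. In an orthonormal basis that begins with the retained Ritz vectors,
\[
B_j=\begin{bmatrix}Z&G^\top\\ G&C\end{bmatrix},\qquad
B_{j+1}=\begin{bmatrix}\tau I&\sqrt\tau\,Z^{-1/2}G^\top\\ \sqrt\tau\,GZ^{-1/2}&C\end{bmatrix},\qquad Z=\diag(\zeta_i).
\]
Put $N=GZ^{-1}G^\top$, so that $\|N\|_2\le\tr N=\Gamma_j$. Since $(C-N)^{-1}$ is a principal block of $B_j^{-1}$, we have $\lambda_{\min}(C-N)\ge x$. The matrix $B_{j+1}-x'I$ is singular, and hence so is its Schur complement
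\[
C-x'I-\frac{\tau}{\tau-x'}N=(C-N)-x'I-\frac{x'}{\tau-x'}N .
\]
It follows that $(x-x')(\tau-x')\le\Gamma_jx'$. Rearranging gives
\[
x/x'\le1+\Gamma_j/\tau+(x-x')/\tau\le(1+\Gamma_j/\tau)\,e^{x-x'}.\qedhere
\]
\end{proof}

\subsection{The worst case without a convergence test}

The quantity $\sum_i\omega(\mu_i)=\tr B-\log\det B-n$ is, up to a constant, the potential used by Byrd and Nocedal for quasi-Newton updates~\cite{BN}; see also Kaporin~\cite{Kaporin}. By~\eqref{eq:trdet}, one pair lowers it by exactly $\omega(\zeta)-\omega(\tau)$, whether or not the pair has converged. This drop is of second order when $\tau=1$ and $\zeta$ is close to $1$. Many small updates can therefore transfer almost the whole potential of the large eigenvalues to the small ones.

\begin{theorem}\label{thm:notest}
Let $\eps=\infty$ and $\lambda_n\le\theta<\lambda_1$, and let $k$ be the number of eigenvalues of $A$ greater than $\theta$.
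\begin{enumerate}
\item[(i)] The eigenvalues of every attainable matrix satisfy
\begin{equation}\label{eq:reach}
\mu_i\le\lambda_i\quad(1\le i\le n),\qquad\sum_{i=1}^n\omega(\mu_i/\theta)\le\sum_{i=1}^n\omega(\lambda_i/\theta).
\end{equation}
\item[(ii)] Every list $\theta=\mu_1=\dots=\mu_k\ge\mu_{k+1}\ge\dots\ge\mu_n>0$ that satisfies~\eqref{eq:reach} is a limit of spectra attainable with $\theta_j=\theta$ for all $j$.
\item[(iii)] $L(\theta,\infty)=\lambda_n/\mu_*$, where $\mu_*$ is the unique solution in $(0,\lambda_n)$ of
\[
\omega(\mu_*/\theta)=\omega(\lambda_n/\theta)+\sum_{i=1}^k\omega(\lambda_i/\theta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $H\equiv1$ in Lemma~\ref{lem:master}. Condition~\eqref{eq:cond} reads $\zeta-\tau\ge\log(\zeta/\tau)$, which holds because $\tau\ge1$. Then~\eqref{eq:lyap} is the second inequality in~\eqref{eq:reach}.

(ii) Fix $h>0$ and follow the eigenvalues as a list $(\xi_1,\ldots,\xi_n)$, initially equal to $(\lambda_1,\ldots,\lambda_n)$, without reordering. As long as there are $i\le k$ with $\xi_i>1+h$ and $l>k$ with $\xi_l>\mu_l$, apply a plane step to $(\xi_l,\xi_i)$ with $\zeta=1+h$ and $\tau=1$.

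Each step increases neither entry and lowers their sum by $h$. The process therefore stops after at most $\tr(A)/h$ steps, with $\xi_i>1$ for $i\le k$ and $\mu_l-h\le\xi_l\le1$ for $l>k$. Each step lowers $\sum_i\omega(\xi_i)$ by $\omega(1+h)\le h^2/2$, so the total drop is at most $h\tr(A)/2$.

Let $h\to0$ along a sequence for which the final lists converge, to $\bar\xi$ say. Then $\mu_l\le\bar\xi_l\le1$ for $l>k$, and $\sum_i\omega(\bar\xi_i)=\sum_i\omega(\lambda_i)$. By the stopping rule, either $\bar\xi_l=\mu_l$ for all $l>k$, or $\bar\xi_i=1$ for all $i\le k$. In the second case, \eqref{eq:reach} gives $\sum_{l>k}\omega(\bar\xi_l)\ge\sum_{l>k}\omega(\mu_l)$. Since $\omega$ is strictly decreasing on $(0,1]$, we again obtain $\bar\xi_l=\mu_l$ for all $l>k$. For each $h$, we finish with $k$ exact steps that move $\xi_1,\ldots,\xi_k$ to $1$.

(iii) In~\eqref{eq:reach} we have $\omega(\mu_i)\ge0$ for $i\le k$ and $\omega(\mu_i)\ge\omega(\lambda_i)$ for $k<i<n$. Hence $\omega(\mu_n)\le\omega(\mu_*)$, that is, $\mu_n\ge\mu_*$. Conversely, (ii) applies to the list $(1,\ldots,1,\lambda_{k+1},\ldots,\lambda_{n-1},\mu_*)$.
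\end{proof}

Consider $A=\diag(\lambda,1,\ldots,1)$ with $\lambda>1$, and the conventional choice $\theta=1$. Then $\mu_*e^{-\mu_*}=\lambda e^{-\lambda}$, so the condition number can grow from $\lambda$ to nearly $1/\mu_*$, which is asymptotic to $e^\lambda/\lambda$. A large condition number need not slow CG down, but here the convergence can suffer too. Unpreconditioned CG solves every system with this matrix in two iterations, whereas the nested method may need about $\lambda/2$.

\begin{corollary}\label{cor:slow}
Let $A=\diag(\lambda,1,\ldots,1)$ with $\lambda>1$, and let $\theta=1$ and $\eps=\infty$. For every integer $\ell$ with $1\le\ell\le\min\{n-1,\omega(\lambda)/2\}$, there are an attainable matrix and a right-hand side for which $\ell$ CG iterations fail to halve the energy norm of the error.
\end{corollary}

\begin{proof}
Let $\delta=1/(4\ell^2)$, and let $\xi_i=\delta+(1-\delta)\sin^2(i\pi/2\ell)$, $0\le i\le\ell$, be the Chebyshev extreme points of $[\delta,1]$. Using $\omega(t)\le-\log t$ on $(0,1]$ and $\prod_{i=1}^{\ell}\sin^2(i\pi/2\ell)=\ell/4^{\ell-1}$, we get
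\[
\sum_{i=0}^\ell\omega(\xi_i)\le\log(4\ell^2)+\log(4^{\ell-1}/\ell)=\ell\log4+\log\ell\le2\ell\le\omega(\lambda).
\]
By Theorem~\ref{thm:notest}(ii), these points, completed by ones, form a limit of attainable spectra.

We now use Greenbaum's choice of initial error~\cite{Greenbaum}. Let $a_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for the nodes $\xi_i$, and let $M=\sum_i|a_i|$. Give the initial error the squared energy $|a_i|/M$ along an eigenvector for $\xi_i$. If $\deg p\le\ell$ and $p(0)=1$, then
\[
1=\Big(\sum_ia_ip(\xi_i)\Big)^2\le M^2\sum_i\frac{|a_i|}{M}\,p(\xi_i)^2,
\]
so the relative error after $\ell$ iterations is at least $1/M$. The $a_i$ alternate in sign. Interpolating the Chebyshev polynomial of $[\delta,1]$ therefore gives
\[
M=\cosh\Big(\ell\log\frac{2\ell+1}{2\ell-1}\Big)\le\cosh(\log3)=\frac53 .
\]
Since $M$ depends continuously on the nodes, $M<2$ for a nearby attainable spectrum.
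\end{proof}

\subsection{The worst case with a convergence test}

For $0<\eps\le1$, put $c=1+\eps^2$ and $q=\eps^2/c$, and define
\begin{equation}\label{eq:Pi}
\Pi(\theta,\eps)=\prod_{i=1}^n\ \prod_{m=1}^\infty\left(1+q^m\Big(\frac{\lambda_i}{c\,\theta}-1\Big)_+\right).
\end{equation}
The index $m$ counts how often an eigenvalue has been treated. A pair that barely passes the test leaves behind a fraction $q$ of the excess of $\lambda_i$ over $c\theta$, and that remainder can cause a further loss at a later level. Our main result is that this mechanism accounts for essentially the whole worst case when $n\eps^3$ is small.

\begin{theorem}\label{thm:test}
Let $\theta\ge\lambda_n$ and $0<\eps\le1$, and let $n_\theta\le n$ be the number of eigenvalues of $A$ greater than $(1-\eps)\theta$. Then
\begin{equation}\label{eq:main}
\Pi(\theta,\eps)\ \le\ L(\theta,\eps)\ \le\ \Pi(\theta,\eps)\,\exp\Big(\frac{3\lambda_n}{\theta}+2n_\theta\,\eps^3\Big).
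\end{equation}
Moreover, for every $J$, there is a nested sequence with $\theta_j=\theta$ whose loss after $J$ levels is at least the product of the $J$ largest factors in~\eqref{eq:Pi}.
\end{theorem}

\begin{proof}
\underline{Lower bound.} Let $x\le1$ be the current smallest eigenvalue, and let $y=c(1+d)$ be an eigenvalue with $d>0$. Apply a plane step with $\zeta=y/c=1+d$ and $\tau=1$. The pair is admissible because
\[
\rho^2=(y-\zeta)(\zeta-x)=\eps^2\zeta(\zeta-x)<\eps^2\zeta^2 .
\]
Write $y'=c(1+d')$. By Lemma~\ref{lem:plane}, $y'\ge1+\eps^2\zeta=c+\eps^2d$, so that
\begin{equation}\label{eq:step}
d'\ge qd,\qquad\frac{x}{x'}=\frac{\zeta y'}{y}=1+d' .
\end{equation}
The number $x'$ is again the smallest eigenvalue, and $d'>0$, so the step can be repeated. By~\eqref{eq:step}, the $m$-th step applied to the eigenvalue that started at $\lambda_i>c$ divides the smallest eigenvalue by at least $1+q^m(\lambda_i/c-1)$. These factors decrease with $m$, so the $J$ largest can be collected in $J$ steps. Letting $J\to\infty$ gives $L\ge\Pi$.

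\underline{Upper bound.} We construct a function $H$ for Lemma~\ref{lem:master}. For $t\ge c$, let
\[
K(t)=\sum_{m=0}^\infty\log\Big(1+q^m\Big(\frac tc-1\Big)\Big),\qquad
K'(t)=\sum_{m=0}^\infty\frac{q^m}{c+q^m(t-c)} .
\]
The function $K'$ is positive, decreasing and convex. Since $1-q=1/c$,
\[
K'(c)=1,\qquad K''(c)=-\frac1{c^2(1-q^2)}=-\frac1{1+2\eps^2}\ge-1 .
\]
Hence the function
\[
H(t)=\begin{cases}1+c-t,&0<t\le c,\\ K'(t),&t\ge c,\end{cases}
\]
is positive, decreasing and convex on $(0,\infty)$.

Let us verify~\eqref{eq:cond} for an admissible pair, for which $1\le\tau\le\zeta$ and $\rho^2/\zeta\le\eps^2\zeta$. Since $H$ is decreasing and $\tau+\eps^2\zeta\ge c$,
\[
\int_\tau^\zeta H(t+\rho^2/\zeta)\,dt-\log\frac\zeta\tau\ \ge\ D(\log\tau),
\qquad D(u):=K(c\zeta)-K(e^u+\eps^2\zeta)-\log\zeta+u .
\]
Clearly $D(\log\zeta)=0$. The identity $(1+\eps^2\zeta)/c-1=q(\zeta-1)$ shifts the index in the series for $K$ and gives $K(c\zeta)-K(1+\eps^2\zeta)=\log\zeta$. Thus $D(0)=0$ as well. Every term of $K(e^u+\eps^2\zeta)$ has the form $\log(\alpha+\beta e^u)$ with $\alpha,\beta>0$, which is convex in $u$. So $D$ is concave on $[0,\log\zeta]$ and vanishes at both ends. Hence $D(\log\tau)\ge0$, which proves~\eqref{eq:cond}.

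It remains to evaluate~\eqref{eq:master}. First, $H\le1+c\le3$, so $\int_0^{\lambda_n}H\le3\lambda_n$. Next, for $t\le c$,
\[
H(t)-\frac1t=\eps^2-\frac{(1-t)^2}{t}.
\]
This is at most $\eps^2$, and it is nonpositive for $t\le1-\eps$. The range $t\le c$ therefore contributes at most $\eps^2(\eps+\eps^2)\le2\eps^3$ for each $\lambda_i>1-\eps$, and nothing for the other eigenvalues. Finally, the term $m=0$ of $K'(t)$ equals $1/t$. For $\lambda_i>c$, we thus have
\[
\int_c^{\lambda_i}\Big(H(t)-\frac1t\Big)_+dt=\sum_{m=1}^\infty\log\Big(1+q^m\Big(\frac{\lambda_i}c-1\Big)\Big).
\]
Adding the three contributions gives $\log(\lambda_n/\mu_n)\le3\lambda_n+2n_\theta\eps^3+\log\Pi$.
\end{proof}

If $\lambda_1>c\theta$, then $\Pi\ge q^{m(m+1)/2}(\lambda_1/(c\theta)-1)^m$ for every $m$. For a fixed tolerance, the worst-case loss therefore grows faster than any power of $\lambda_1/\theta$, already for $n=2$.

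The construction also shows that Proposition~\ref{prop:post} is nearly sharp. Each of its steps has $1+\Gamma_j\le1+\eps^2\zeta\le y'=c\,x/x'$. On this sequence, \eqref{eq:post} overestimates the loss by a factor of at most $e^{\lambda_n/\theta}(1+\eps^2)^J$.

For $n\le10^6$ and $\eps\le10^{-3}$, the term $2n_\theta\eps^3$ in~\eqref{eq:main} is at most $0.002$. Some dependence on $n_\theta$ is nevertheless unavoidable, because the test loses its effect when $\theta$ is an eigenvalue of very high multiplicity.

\begin{proposition}\label{prop:mult}
Let $\lambda_n\le\theta<\lambda_1$ and $0<\eps\le1$. As $p\to\infty$, the worst-case loss for the matrix $\diag(A,\theta I_p)$ with tolerance $\eps$ tends to the value $\lambda_n/\mu_*$ of Theorem~\ref{thm:notest}.
\end{proposition}

The proof is in Appendix~\ref{app:mult}.

\subsection{A nearly optimal constant cluster point}

Let $\lambda_n\le\theta\le\lambda_1$. Every attainable matrix has an eigenvalue at least $\theta$, since $v^\top B_{j+1}v=\theta_j$ for a retained Ritz vector $v$. Exact steps bring all larger eigenvalues down to $\theta$. Hence
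\[
\kappa_*(\theta):=\theta\,L(\theta,\eps)/\lambda_n
\]
is the supremum of the condition numbers of the attainable matrices that have no eigenvalue left above $\theta$. We call it the \emph{worst final condition number}. With exact pairs it would be minimized at $\theta=\lambda_n$. With tolerance $\eps$, the relevant quantities are
\[
S(\theta)=\eps^2\sum_{i=1}^n\Big(\frac{\lambda_i}{c\,\theta}-1\Big)_+,\qquad
\theta_s=\min\{\theta\ge\lambda_n:\ S(\theta)\le1\}.
\]

\begin{corollary}\label{cor:theta}
Let $0<\eps\le1$. Then $\kappa_*(\theta)\ge\theta_s/\lambda_n$ for all $\theta\in[\lambda_n,\lambda_1]$, while
\[
\kappa_*(\theta_s)\le\exp\big(1+3\lambda_n/\theta_s+2n\eps^3\big)\,\theta_s/\lambda_n .
\]
\end{corollary}

\begin{proof}
Since $\sum_{m\ge1}q^m=\eps^2$, we have $1+S\le\Pi\le e^S$. The upper bound then follows from~\eqref{eq:main}. The lower bound is clear for $\theta\ge\theta_s$. If $\lambda_n\le\theta<\theta_s$, then $S(\theta_s)=1$ by continuity. The function $\theta S(\theta)=q\sum_i(\lambda_i-c\theta)_+$ is nonincreasing, so $\theta L(\theta,\eps)\ge\theta S(\theta)\ge\theta_sS(\theta_s)=\theta_s$.
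\end{proof}

When $n\eps^3\le1$, the choice $\theta_s$ is thus optimal up to an absolute constant. The constant is close to $e$ if $\theta_s\gg\lambda_n$ and $n\eps^3\ll1$. A simple sufficient condition for $S(\theta)\le1$ is
\begin{equation}\label{eq:rule}
\theta\ \ge\ \eps^2\sum_{\lambda_i>\theta}\lambda_i .
\end{equation}

\subsection{Lowering the cluster point gradually}

By Corollary~\ref{cor:theta}, whose lower bound uses only sequences with $\theta_j=\theta$, no constant cluster point guarantees a final condition number below $\theta_s/\lambda_n$. A varying cluster point can do better. Fix $R>1$, let $\zeta_{\max}$ be the largest Ritz value at level $j$ that passes the residual test, and take
\begin{equation}\label{eq:damped}
\theta_j=\max\{\theta,\ \zeta_{\max}/R\}.
\end{equation}
No Ritz value is then divided by more than $R$ at one level.

\begin{theorem}\label{thm:damped}
Let $\theta\ge\lambda_n$ and $0<\eps\le1$.
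\begin{enumerate}
\item[(i)] Let $R>1$ and $\sigma:=R\eps^2\le1$. If every pair retained at level $j$ has $\zeta\le R\theta_j$, for all $j$, then every member $B$ of the nested sequence satisfies
\[
\frac{\lambda_n}{\lambda_{\min}(B)}\le\exp\Big(\frac{4\lambda_n}\theta+2n\sigma^{3/2}\Big)\prod_{\lambda_i>\theta}\Big(\frac{\lambda_i}{\theta}\Big)^{R\eps^2}.
\]
\item[(ii)] Let $\lambda_1>c\theta$. The right-hand sides can be chosen, level by level, so that one CG iteration at level $j$ yields a pair that passes the residual test and has $\zeta=\lambda_{\max}(B_j)/c>\theta$, and so that the following holds. Whichever cluster points $\theta_j\in[\theta,\zeta]$ are used with these pairs, the eigenvalues $\mu_i$ of every $B_j$ satisfy
\[
\frac{\lambda_n}{\mu_n}\ge\prod_{i=1}^{n-1}\Big(\frac{\lambda_i}{\mu_i}\Big)^{\eps^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $H(t)=(1+\sigma)/t$ for $t\ge1$ and $H(t)=(1+\sigma)(2-t)$ for $t\le1$. This function is positive, convex and at most $4$. For a retained pair and $t\in[\tau,\zeta]$, we have $\rho^2/\zeta\le\eps^2\zeta\le\sigma\tau\le\sigma t$. Hence $H(t+\rho^2/\zeta)\ge1/t$, and~\eqref{eq:cond} holds.

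For $t\ge1$ we have $H(t)-1/t=\sigma/t$. For $t\le1$,
\[
H(t)-\frac1t=\frac{\sigma t(2-t)-(1-t)^2}{t},
\]
which is at most $2\sigma$ and is nonpositive for $t\le1-\sqrt\sigma$. So~\eqref{eq:master} gives $\log(\lambda_n/\mu_n)\le4\lambda_n+2n\sigma^{3/2}+\sigma\sum_{\lambda_i>1}\log\lambda_i$.

(ii) At each level, use the plane step on the extreme eigenvalues $x\le1$ and $y>c$, with $\zeta=y/c$. The right-hand side does not depend on $\tau$, and the pair passes the test as in the proof of Theorem~\ref{thm:test}. Since $y'\ge\tau+\eps^2\zeta>c$, the process can continue indefinitely. With $a=\tau/\zeta$, the weighted arithmetic--geometric mean inequality gives
\[
\frac{y'}y\ge\frac{a+\eps^2}{c}\ge a^{1/c}.
\]
By~\eqref{eq:plane}, $x'/x=a\,y/y'\le(y'/y)^{\eps^2}$. The smallest eigenvalue is now $x'$, and the product of the others has been multiplied by $y'/y$. Multiplying over the levels proves the claim.
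\end{proof}

Part~(ii) is a limit on every scaling rule: in the worst case, dividing the product of the other eigenvalues by a factor $F$ divides the smallest by at least $F^{\eps^2}$. If~\eqref{eq:damped} is applied to this sequence, the trace falls by $\zeta-\theta_j$ at each level, which forces $\zeta\to\theta$ and $\lambda_{\max}(B_j)\to c\theta$. The exponent $R\eps^2$ in~(i) therefore cannot be replaced by a number smaller than $\eps^2$.

\subsection{Discussion}

The examples above use one CG iteration per system. The lower bounds on $L$ do not depend on this choice, provided that the spectrum below $\theta$ is rich enough.

\begin{proposition}\label{prop:budget}
Suppose that $A$ has at least $\ell-1$ distinct eigenvalues in $(\lambda_n,\theta)$. Then Theorem~\ref{thm:notest}(iii) and~\eqref{eq:main} remain true when the supremum defining $L$ is restricted to sequences in which $\theta_j=\theta$, every CG run has exactly $\ell$ iterations, and all admissible pairs are retained.
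\end{proposition}

The proof is in Appendix~\ref{app:budget}. The right-hand sides are still chosen adversarially, and we make no claim that typical ones produce large losses. The upper bounds hold for all right-hand sides, and Proposition~\ref{prop:post} bounds the loss in a particular run.

Our guarantees protect the lower end of the spectrum. They do not promise that the upper end comes down, since a run may produce no admissible pair. Rule~\eqref{eq:damped} also has a cost: even with exact pairs, it needs $\lceil\log_R(\lambda_1/\theta)\rceil$ levels to bring $\lambda_1$ to $\theta$, and it stores new vectors at each level. The Ritz-LMP~\cite{GST,TGWS} avoids the instability by changing the formula, whereas~\eqref{eq:rule} and~\eqref{eq:damped} change only its parameter.

Finally, the normwise test $\rho\le\eps\|B_j\|_2$ accepts every pair that~\eqref{eq:test} accepts. Our lower bounds apply to it, as do Proposition~\ref{prop:post} and Theorem~\ref{thm:notest}(i). The upper bounds that involve $\eps$ require the relative test.

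\section{Numerical illustration}\label{sec:examples}

The numbers in this section are evaluations of the bounds above; no solver was run. We take $\eps=10^{-3}$, the value of the selection tolerance in~\cite{DGMO}.

First let $A=\diag(10^{10},10^{10},1)$ and $\theta=1$. Two exact pairs would turn $A$ into the identity. The two largest factors in~\eqref{eq:Pi} both exceed $10^4$. By~\eqref{eq:step}, two levels with one admissible pair each can leave the largest eigenvalue above $10^4$ and push the smallest below $10^{-8}$. The condition number then exceeds $10^{12}$, which is worse than that of $A$.

Next let $n=1000$ and $\lambda_1=\dots=\lambda_{45}=10^8$, with the other eigenvalues in $[1,100]$ and $\lambda_n=1$. With exact pairs, $\theta=100$ gives the condition number $100$. Table~\ref{tab:bounds} compares three choices of cluster points. In the first row, $\Pi$ has $45$ factors that are almost equal to $2$. The second row satisfies~\eqref{eq:rule} with equality.

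\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Cluster points & Worst loss & Worst final condition number & Source\\ \hline
$\theta_j=100$ & $>3\cdot10^{13}$ & $>3\cdot10^{15}$ & Theorem~\ref{thm:test}\\
$\theta_j=4500$ & $<2.73$ & $<1.3\cdot10^{4}$ & Theorem~\ref{thm:test}\\
\eqref{eq:damped} with $\theta=R=100$ & $<1.11$ & $<111$ & Theorem~\ref{thm:damped}\\ \hline
\end{tabular}
\caption{Bounds for the second example. ``Final'' means that no eigenvalue above $\theta$ remains.}
\label{tab:bounds}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have studied how the errors of the scaled spectral preconditioner accumulate when it is nested over a sequence of systems with a fixed matrix, in exact arithmetic. Without a convergence test, the worst case for the smallest eigenvalue is given exactly by a balance of the log-determinant divergence. With a relative residual test, it is given by the product~\eqref{eq:Pi}, up to a factor that is bounded when $n\eps^3$ is. In that regime a constant cluster point is safe if it satisfies~\eqref{eq:rule}. Lower cluster points can be approached gradually, with a loss that obeys a power law.

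The analysis leaves open the behavior for the particular right-hand sides generated by a Gauss--Newton method, and the combined effect of nesting, changes in the matrix and rounding errors.

\appendix

\section{A cluster point of high multiplicity}\label{app:mult}

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
The loss is nondecreasing in $p$. By Theorem~\ref{thm:notest}, it is at most $\lambda_n/\mu_*$, which does not depend on $p$. It suffices to approach $\mu_*$ using finitely many of the additional eigenvectors.

Fix $\alpha=(\eps/\lambda_1)^2<1$. Let $B$ be the current matrix, $x\le1$ its smallest eigenvalue, $0<h\le1/2$, and $y>1+2h$ another eigenvalue. Let $v_0$ be the vector of Lemma~\ref{lem:plane} with Rayleigh quotient $1+h$, and let $u$ be an additional unit eigenvector for the eigenvalue $1$ that has not yet been used. Perform one CG iteration from
\[
v=\sqrt\alpha\,v_0+\sqrt{1-\alpha}\,u .
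\]
Then $\zeta=1+\alpha h$ and $\rho\le\|(B-I)v\|_2\le\sqrt\alpha\,\lambda_1=\eps$, so the pair is admissible for $\tau=1$.

The update replaces $x,1,y$ by $x',z',y'$, none of them larger than before, with total decrease $\alpha h$. Thus $y'>1+h$ and $z'\in[1-h,1]$, so $\omega(z')\le h^2$. By~\eqref{eq:trdet},
\begin{equation}\label{eq:waste}
\omega(x')+\omega(y')=\omega(x)+\omega(y)-\omega(\zeta)-\omega(z')\ge\omega(x)+\omega(y)-2h^2 .
\end{equation}
Also $x'<1$, because $v$ has Rayleigh quotient $1$ for the new matrix and is not an eigenvector of it.

Let $a_x,a_1,a_y$ be the squared coordinates of $v$ along the three eigenvectors, and let $\beta=1-1/\zeta\in[\alpha h/2,h]$. Since $a_y=\alpha(1+h-x)/(y-x)>0$, we have $y'<y$. The secular equation for~\eqref{eq:rankone} gives
\[
\frac{\beta ya_y}{y-y'}=1+\frac{\beta xa_x}{y'-x}+\frac{\beta a_1}{y'-1}\le1+\frac{\beta}{y'-1}\le2 .
\]
Consequently,
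\begin{equation}\label{eq:progress}
y-y'\ge\frac{\beta a_y}{2}\ge\frac{\alpha^2(1-x)}{4\lambda_1}\,h .
\end{equation}

Perform one such step with a small parameter $h_0$. From then on, $1-x$ is bounded below by a positive number that depends on $h_0$. Continue with parameter $h$ until no eigenvalue exceeds $1+2h$. By~\eqref{eq:progress}, this takes $O(1/h)$ steps, with a constant independent of $h$. Summing~\eqref{eq:waste} shows that the final smallest eigenvalue satisfies $\omega(x)\ge\omega(\mu_*)-2h_0^2-O(h)$. Let $h\to0$ and then $h_0\to0$.
\end{proof}

\section{CG runs of prescribed length}\label{app:budget}

The initial residual below follows Scott's construction of Lanczos starting vectors with prescribed Ritz values~\cite{Scott}.

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Only the lower bounds need proof. Each was approached by finite sequences of plane steps with $\tau=1$; the closing exact steps do not affect the smallest eigenvalue and can be omitted. Every plane step acts on the smallest eigenvalue $x\le\lambda_n$ and on an eigenvalue $y$, has $1<\zeta<y$, and passes the residual test strictly. The eigenvalues in $(\lambda_n,1)$ are never touched.

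We show by induction that the spectrum after each step of such a sequence can be approximated arbitrarily well under the stated restrictions. Let $B$ be attained under these restrictions, with spectrum close to the one before the step. Then $B$ has eigenvalues
\[
\xi_0<\xi_1<\dots<\xi_{\ell-1}<\xi_\ell
\]
with orthonormal eigenvectors $u_0,\ldots,u_\ell$, where $\xi_0$ is close to $x$, $\xi_\ell$ is close to $y$, and $\xi_1,\ldots,\xi_{\ell-1}$ are less than $1$. Let $v\in\Span\{u_0,u_\ell\}$ be the vector of Lemma~\ref{lem:plane} with the same $\zeta$. It passes the test strictly. By~\eqref{eq:plane}, the update with $(\zeta,v)$ gives a spectrum close to the desired one.

Let $w$ be a unit vector in $\Span\{u_0,u_\ell\}$ orthogonal to $v$. For $\delta>0$, write
\[
w(\delta)=w+\delta(u_1+\dots+u_{\ell-1})=\sum_{i=0}^\ell w_iu_i .
\]
All the $w_i$ are nonzero, so we may take
\[
r_0=\sum_{i=0}^\ell\frac{u_i}{w_i\prod_{l\ne i}(\xi_i-\xi_l)} .
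\]
Then $w(\delta)^\top p(B)r_0$ is the divided difference $p[\xi_0,\ldots,\xi_\ell]$, which vanishes when $\deg p<\ell$. Since $r_0$ has nonzero components for $\ell+1$ distinct eigenvalues, $\mathcal K_\ell(B,r_0)$ has dimension $\ell$. It is therefore the orthogonal complement of $w(\delta)$ in $\Span\{u_0,\ldots,u_\ell\}$.

As $\delta\to0$, this subspace tends to $\Span\{v,u_1,\ldots,u_{\ell-1}\}$, on which the Ritz values are the distinct numbers $\zeta,\xi_1,\ldots,\xi_{\ell-1}$. For small $\delta$, exactly one Ritz pair is therefore admissible, and it tends to $(\zeta,\pm v)$. The update depends continuously on the pair, which completes the induction.
\end{proof}

\end{document}
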